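\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\bX{\mathbf{X}}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\cU{\mathcal{U}}
\def\cL{\mathcal{L}}
\def\CI{\mathrm{CI}}
\def\diag{\mathrm{diag}}
\def\eps{\varepsilon}
\def\wh{\widehat}

\begin{document}
\title{Balanced Triple Lasso and the Square-Root Sparsity Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $p\gg n$ controls of unknown distribution and $s$-sparse nuisance parameters, root-$n$ inference on a treatment coefficient is commonly thought to require $s\log p\lesssim\sqrt n$. We show that this barrier binds only at exceptional data-generating processes, and we determine what replaces it at the others. For a broad class of designs, we derive the exact asymptotic length of the shortest uniformly valid confidence interval beyond the barrier. If the controls have no common volatility, the barrier binds if and only if the treatment model has a canonical link, as the homoskedastic linear and logit models do. Otherwise, including for heteroskedastic Gaussian and probit treatments, root-$n$ intervals exist for $s\log p\ll n^{2/3}$, and this threshold is sharp. In the linear model, the information between the two thresholds is proportional to the arithmetic mean minus the harmonic mean of the conditional variance of the treatment. The bound is attained by a weighted triple Lasso estimator that needs neither consistent variable selection nor an estimator of the inverse Gram matrix. We also give a polynomial-time version under an additional restriction on the design.
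\end{abstract}

\section{Introduction}

The double Lasso estimator of a treatment coefficient has a bias of order $s\log p/n$, where $n$ is the sample size, $p$ is the number of controls, and $s$ is the sparsity of the outcome and treatment equations \citep{BCH14,CCD18}. Its confidence intervals therefore require $s\log p\ll\sqrt n$. This requirement is usually regarded as a feature of the problem, because the minimax length of a confidence interval is of order $n^{-1/2}+s\log p/n$ when the distribution of the regressors is unknown and $p$ is large \citep{CG17,JM18}. The distributions used to prove these lower bounds are jointly Gaussian, however, and the bounds do not say how short a valid interval can be elsewhere.

We build on the triple Lasso estimator of \citet{CST26}, abbreviated as CST below. CST use an independent copy of the data to construct a moment function that is Neyman orthogonal to second order. Their correction term has standard deviation of order $\sqrt p/n$, so they apply it only to the controls selected by the Lasso. Their estimator consequently improves on the double Lasso when selection works well, while the two remainder bounds have the same order in the worst case. This leaves open whether second-order orthogonality can deliver root-$n$ inference beyond the barrier with validity that is \emph{uniform} over sparse coefficients, and if so, when, how far, and at what cost.

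Our first contribution is to answer these questions. Let the conditional mean of the treatment be $\Lambda(X^\top\gamma_0)$ for a known link $\Lambda$, let $g=\Lambda'(X^\top\gamma_0)$, and let $v$ be the conditional variance of the treatment. Suppose for now that the outcome error has unit conditional variance and that the controls have no common volatility, as is the case for Gaussian controls. For large $p$, we show that the shortest uniformly valid interval has asymptotic half-length $z/\sqrt{nI}$, where $z$ is the usual normal critical value and
\begin{equation}\label{eq:intro}
I=\begin{cases}
\E[v]-(\E[g])^2/\E[g^2/v]&\text{if }\sqrt n\ll s\log p\ll n^{2/3},\\
0&\text{if }s\log p\gg n^{2/3}.
\end{cases}
\end{equation}
For comparison, the double Lasso has $I=\E[v]$ below the barrier. The first line of \eqref{eq:intro} vanishes exactly when $v$ is proportional to $g$, which is the defining property of a canonical link. Thus the barrier is at $\sqrt n$ for homoskedastic linear and logit treatments, and at $n^{2/3}$ for heteroskedastic linear and probit treatments. Our general result also allows for common volatility in the controls.

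Our second contribution is the estimator attaining the bound. We show that the standard deviation of the CST correction falls from order $\sqrt p/n$ to $o(n^{-1/2})$ once the observations receive signed weights satisfying finitely many restrictions. No variable selection is then needed. The resulting moment function involves a $p\times p$ nuisance matrix on which we assume no structure. We do not estimate it, and instead let a convex program impose approximate second-order orthogonality in the sample. We call the result the \emph{balanced triple Lasso} estimator.

Our third contribution is a set of lower bounds that hold at each individual data-generating process, for general sub-Gaussian designs and errors. They apply even to a researcher who has guessed the true distribution and only has to maintain coverage under the others.

Two limitations should be kept in mind. We require a correctly specified sparse conditional mean of the treatment, whereas CST only require an approximately sparse linear projection. Also, our convex program has exponentially many constraints. Under an $\ell_1$ bound on the nuisance matrix, we replace it by a linear program and allow sparsity up to $n^{3/4}$, ignoring logarithms.

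Our work draws on three literatures. The first concerns higher-order orthogonality, which goes back to \citet{RLTV08}; recent constructions include \citet{BJW24}, \citet{BJNW26}, and \citet{CS26}. \citet{MSZ18} reach $s\log p\ll n^{2/3}$ when the treatment noise is non-Gaussian and independent of the controls, and \citet{JMS25} extend this approach to higher orders. We assume no such independence, and we cover conditionally Gaussian and binary treatments. The impossibility results in those papers concern unstructured nuisance functions and so do not conflict with ours. \citet{ET26} propose choosing a moment function and its second-order correction jointly, and our weights follow that principle. Their variance bound is a minimum over corrected moment functions with known nuisance parameters, while ours is over all confidence intervals in a sparse model. The second literature concerns identification through heteroskedasticity \citep{R03,L12}. Our estimator resembles those estimators, with the controls missed by the Lasso acting as the latent confounder. That literature assumes that the confounding covariance is unrelated to the weights, whereas we enforce this property in the sample. The third literature chooses weights by convex optimization, for linear estimators \citep{JM14,AIW18,AKK20,GYCF26} and for quadratic estimators of variances \citep{R70,JBC17}. Finally, our lower bounds use the second-moment method with sparse priors \citep{ITV10} and, as in \citet{RTLV09}, perturb the distribution of the controls together with the regression functions.

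Section \ref{sec:main} presents the estimator and the main results. Section \ref{sec:ext} gives the polynomial-time estimator and works out the leading examples. All proofs are in the Appendix.

\subsection*{Notation}
We write $[n]:=\{1,\dots,n\}$, and $\|x\|_0$ is the number of nonzero entries of $x$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$, and $\|\cdot\|_{\max}$ are the operator, Frobenius, entrywise $\ell_1$, and entrywise maximum norms. Also, $\|M\|_{(s)}$ is the maximum of $|a^\top Mb|$ over unit vectors $a,b$ with at most $s$ nonzero entries each. The norm and inner product of $L^2(P)$ are $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle$. For a function $\phi$ of the controls, $\phi_i:=\phi(X_i)$ and $\Sigma_\phi:=\E[\phi XX^\top]$, and $\Sigma:=\E[XX^\top]$. The relations $a\lesssim b$ and $a\lesssim_Pb$ mean $a=O(b)$ and $a=O_P(b)$. We fix $\alpha\in(0,1/2)$ and set $z:=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The constants $c$ and $C$ are fixed and positive. Throughout, $p\ge n$, $s\to\infty$, and $k:=s\log p$.

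\section{Balanced Triple Lasso Estimator}\label{sec:main}

We first introduce the model, a family of second-order orthogonal moment functions, and the estimator. We then establish its validity and optimality.

\subsection{Model, Second-Order Neyman Orthogonality, and Estimation}

We observe $n$ independent copies $Z_1,\dots,Z_n$ of $Z=(X,D,Y)\in\R^p\times\R\times\R$, where
\begin{align}
Y&=D\beta_0+X^\top\theta_0+\eps,&&\E[\eps\mid D,X]=0,\label{eq:y}\\
D&=\Lambda(X^\top\gamma_0)+\nu,&&\E[\nu\mid X]=0.\label{eq:d}
\end{align}
The link $\Lambda$ is known, satisfies $\Lambda'>0$, and has bounded derivatives of orders one to four. The identity, logit, and probit links all qualify. Define
\[
\pi:=\Lambda(X^\top\gamma_0),\qquad g:=\Lambda'(X^\top\gamma_0),\qquad v:=\E[\nu^2\mid X].
\]
Let $\cP_n(s,C)$ be the set of distributions satisfying \eqref{eq:y}--\eqref{eq:d} and the following conditions:
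\begin{enumerate}
\item[(a)] $\|\theta_0\|_0\le s$, $\|\gamma_0\|_0\le s$, and $\|\gamma_0\|_2\le C$;
\item[(b)] $\E[e^{\eps^2/C^2}\mid D,X]\le2$, $\E[e^{\nu^2/C^2}\mid X]\le2$, and $\E[e^{(a^\top X)^2/C^2}]\le2$ for all unit vectors $a$;
\item[(c)] $\E[\nu^2]$ and the smallest eigenvalue of $\Sigma$ are at least $1/C$.
\end{enumerate}
Nonzero coefficients may be arbitrarily small, and $\Sigma^{-1}$ need not be sparse.

A sequence of intervals $\CI$ is \emph{honest} if $\liminf_n\inf_{P\in\cP_n(s,C)}P(\beta_0\in\CI)\ge1-\alpha$. For a sequence of distributions $P=(P_n)$, our object of interest is
\[
L^*(P):=\inf\big\{L:\ P_n(\text{length of }\CI\le2L/\sqrt n)\to1\text{ for some honest }\CI\big\},
\]
with $\inf\emptyset=\infty$. Root-$n$ inference is possible at $P$ if $L^*(P)<\infty$.

For a bounded weight function $w$ of the controls and $\eta=(\theta,\gamma,A)$ with $A\in\R^{p\times p}$, define
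\begin{align*}
\psi_w(\beta,\eta):={}&\E\big[w\,(Y-D\beta-X^\top\theta)(D-\Lambda(X^\top\gamma))\big]\\
&-\E\big[(Y-D\beta-X^\top\theta)\,X^\top A\tilde X\,(\tilde D-\Lambda(\tilde X^\top\gamma))\big],
\end{align*}
where $(\tilde X,\tilde D)$ is an independent copy of $(X,D)$. Let $A_0:=\Sigma^{-1}\Sigma_{wg}\Sigma_g^{-1}$ and $\eta_0:=(\theta_0,\gamma_0,A_0)$. For the identity link and $w=1$, we have $A_0=\Sigma^{-1}$, and $\psi_w$ is the moment function of CST up to reparametrization.

\begin{lem}\label{lem:orth}
For every distribution in $\cP_n(s,C)$ and every bounded $w$, the function $\eta\mapsto\psi_w(\beta_0,\eta)$ vanishes at $\eta_0$ together with its first and second derivatives. Moreover, $\partial\psi_w(\beta_0,\eta_0)/\partial\beta=-\E[wv]$.
\end{lem}

The empirical version of the correction term has variance of order $\|\Sigma_{wg}\|_F^2/n^2$. For $w=1$ this is $p/n^2$, which is the obstacle that CST face. Suppose instead that $\E[wg]=0$ and that $X$ is Gaussian. Then for any matrix $M$,
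\[
\mathrm{tr}(M\Sigma_{wg})=\mathrm{cov}(wg,X^\top MX)\lesssim\|M\|_F,
\]
and so $\|\Sigma_{wg}\|_F\lesssim1$ however large $p$ is. One linear restriction thus makes the correction asymptotically free. This restriction is compatible with $\E[wv]\ne0$ unless $v$ is proportional to $g$.

We now define the estimator. Let $\ell\to\infty$ slowly, with $\ell\le\log n$. Set aside the last $n_0:=\lceil n/\ell\rceil$ observations as a pilot sample and let $N:=n-n_0$. On the pilot sample, compute the Lasso estimator $(\tilde\beta,\wh\theta)$ in the regression of $Y$ on $(D,X)$. Compute also the Lasso estimator $\wh\gamma$ based on the convex loss $\int_0^{X^\top\gamma}\Lambda(t)dt-DX^\top\gamma$. Both penalty levels are sufficiently large multiples of $\sqrt{\log p/n_0}$. Let $\wh v$ and $\wh\omega$ be working models for the conditional variances of $\nu$ and $\eps$. These are arbitrary functions of $X$ that may depend on the pilot sample and take values in a fixed compact subset of $(0,\infty)$.

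Stack the first $N$ observations into $\bX$, $\mathbf D$, and $\mathbf Y$, and let $\wh g:=\Lambda'(X^\top\wh\gamma)$. For a constant $K$, let $\wh B$ solve
\begin{equation}\label{eq:program}
\begin{gathered}
\max_{B\in\R^{N\times N}}\ 2\sum_{i}B_{ii}\wh v_i-\sum_{i,j}B_{ij}^2\,\wh\omega_i\wh v_j\\
\text{subject to}\quad\|B\|\le K\quad\text{and}\quad\|\bX^\top B\,\diag(\wh g_i)\bX\|_{(s)}\le\frac{n^{3/2}}{\ell^3k}.
\end{gathered}
\end{equation}
The solution exists and is unique, since the objective is strictly concave and the feasible set is compact, convex, and contains zero. Let $\wh\nu_i:=D_i-\Lambda(X_i^\top\wh\gamma)$ and $\wh\eps_i:=Y_i-D_i\tilde\beta-X_i^\top\wh\theta$. For any matrix $B$, define $\zeta:=B\wh\nu$, $\wh\sigma^2:=\sum_i\zeta_i^2\wh\eps_i^2$, and
\begin{equation}\label{eq:ci}
\CI(B):=\big\{b\in\R:\ |\zeta^\top(\mathbf Y-\mathbf Db-\bX\wh\theta)|\le z\wh\sigma+\sqrt n/\ell\big\}.
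\end{equation}
Our confidence interval is $\CI(\wh B)$. The balanced triple Lasso estimator is its midpoint $\zeta^\top(\mathbf Y-\bX\wh\theta)/\zeta^\top\mathbf D$, which is an instrumental variable estimator with instrument $\zeta$.

\begin{rem}
The empirical version of $\psi_w$ corresponds to the matrix $B(w,A)$ with entries
\begin{equation}\label{eq:oracle}
B_{ii}=w_i,\qquad B_{ij}=-X_i^\top AX_j/(N-1)\quad(i\ne j).
\end{equation}
We show that $B(w,A_0)$ is feasible in \eqref{eq:program} with high probability. The program therefore does at least as well as this matrix without having to learn $A_0$.\qed
\end{rem}

\begin{rem}
Both the weights and the independent copy matter. Without the copy, second-order orthogonality requires $\Sigma_{wg}=0$, as in the moment function that CST obtain from \citet{BJW24} in their Remark 2.2. These are $p(p+1)/2$ restrictions. They force $\E[wv]=0$ whenever $v/g$ is a quadratic form in $X$, as it is in every linear probability model with an intercept.\qed
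\end{rem}

\subsection{Asymptotic Theory}

Coverage will hold on all of $\cP_n(s,C)$. The following assumptions concern only the sequence $P=(P_n)$ at which length is evaluated.

\begin{assumption}\label{as:law}
(1) $P_n\in\cP_n(s/2,C/2)$; (2) $\omega:=\E[\eps^2\mid D,X]$ depends only on $X$; (3) $\min(g,v,\omega)\ge c$ almost surely; (4) $P_n(\|X\|_2^2\ge cp)\to1$.
\end{assumption}

\begin{assumption}\label{as:var}
The working variances are consistent: $\|\wh v-v\|_P+\|\wh\omega-\omega\|_P=o_P(1)$.
\end{assumption}

\begin{assumption}\label{as:factor}
For a fixed $R$, there is a uniformly bounded function $q=(q_1,\dots,q_R)^\top$ of $X$, with the eigenvalues of $\E[qq^\top]$ bounded away from zero, such that:
\begin{enumerate}
\item[(1)] $\sup_{\|M\|_F\le1}\min_{\lambda\in\R^R}\E[(X^\top MX-\lambda^\top q)^2]=o(n)$;
\item[(2)] for each $j\in[R]$, $\|X^\top H_jX/p-q_j\|_P\to0$ for some diagonal matrix $H_j$ with $\|H_j\|\lesssim1$.
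\end{enumerate}
\end{assumption}

Assumption \ref{as:law} places $P_n$ in the interior of the model. For a binary treatment, its third part is an overlap condition. Assumption \ref{as:var} imposes no rate of convergence.

Assumption \ref{as:factor} says that the controls have finitely many \emph{volatility factors} $q_j$. It holds with $q=1$ whenever $\mathrm{var}(X^\top MX)=o(n)\|M\|_F^2$ uniformly in $M$, and we then say that the controls have no common volatility. This covers $X=\Sigma^{1/2}\xi$ with independent standardized sub-Gaussian entries of $\xi$, as well as all distributions with Poincar\'e constant $o(n)$. A fixed number of further controls with arbitrary dependence may be added. If such controls are multiplied by an independent observed scale $\varsigma$ that is bounded above and below, the assumption holds with $q=\varsigma^2$. If they are fully interacted with an independent partition into $R$ observed strata of fixed probabilities, it holds with the stratum indicators as factors.

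Our first theorem shows that the interval is honest and bounds its length.

\begin{thm}\label{thm:upper}
Suppose that $\ell^3k=o(n^{2/3})$.
\begin{enumerate}
\item[(1)] The interval $\CI(\wh B)$ is honest, whatever the working variances.
\item[(2)] Let Assumptions \ref{as:law} and \ref{as:var} hold. Let $w=w_n$ be uniformly bounded and satisfy $\E[2wv-w^2\omega v]\to I>0$. Suppose that either $\|\Sigma_{wg}\|_F^2=o(n)$ or $\ell^3k=o(\sqrt n)$. If $K$ exceeds a constant depending only on $c$, $C$, $\Lambda$, and the bound on $w$, then the half-length of $\CI(\wh B)$ is at most $(z+o_P(1))/\sqrt{nI}$.
\end{enumerate}
\end{thm}

The next theorem gives lower bounds. Like Theorem \ref{thm:upper}, it does not use Assumption \ref{as:factor}. We adopt the convention $z/0=\infty$.

\begin{thm}\label{thm:lower}
Let Assumption \ref{as:law} hold. Then $L^*(P)\ge z/\sqrt J$ in each of the following cases:
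\begin{enumerate}
\item[(1)] $\Lambda$ is the identity and $\E[v/\omega]\to J$;
\item[(2)] $k/\sqrt n\to\infty$, $p\ge n^{1+c}$, and $\E[(v-gX^\top HX/p)^2/(\omega v)]\to J$ for some diagonal matrix $H$ with $\|H\|\lesssim1$;
\item[(3)] $k/n^{2/3}\to\infty$, $p\ge n^{4/3+c}$, and $J=0$.
\end{enumerate}
Whenever $J=0$, for every fixed $L$, every honest interval has length at least $L/\sqrt n$ with $P_n$-probability at least $1-2\alpha-o(1)$.
\end{thm}

The two bounds match, which gives our main result. Passing to a subsequence if necessary, define
\begin{equation}\label{eq:info}
I_1:=\lim_n\E\Big[\frac v\omega\Big],\qquad I_2:=\lim_n\ \min_{\lambda\in\R^R}\E\Big[\frac{(v-g\,\lambda^\top q)^2}{\omega v}\Big].
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:law} and \ref{as:factor} hold.
\begin{enumerate}
\item[(1)] If $s\log p=o(\sqrt n)$, then $L^*(P)\le z/\sqrt{I_1}$, with equality for the identity link.
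\item[(2)] If $\sqrt n=o(s\log p)$, $s\log p=o(n^{2/3})$, and $p\ge n^{1+c}$, then $L^*(P)=z/\sqrt{I_2}$.
\item[(3)] If $n^{2/3}=o(s\log p)$ and $p\ge n^{4/3+c}$, then $L^*(P)=\infty$.
\end{enumerate}
For $\ell$ diverging slowly enough and $K$ large enough, $\CI(\wh B)$ attains the finite values in (1) and (2) whenever Assumption \ref{as:var} holds.
\end{thm}

Hence the square-root barrier binds at $P$ if and only if $v/g$ lies asymptotically in the span of the volatility factors. At every other $P$ covered by the theorem, the threshold is $s\log p\asymp n^{2/3}$, including the logarithm. The researcher does not need to know which case applies, because the same interval is honest in both. The interval does require an upper bound on the sparsity, but its asymptotic length does not depend on this bound between the two thresholds.

The thresholds have a simple explanation. Coefficient vectors with squared norm below $k/n$ can go undetected. Their omission induces a conditional covariance between the two residuals of the form $g\lambda^\top q$ and of size up to $k/n$. A change in $\beta_0$ induces a conditional covariance proportional to $v$. Once $k/n\gg n^{-1/2}$, only the part of $v$ that cannot be written as $g\lambda^\top q$ remains informative, which gives $I_2$. The distribution of the controls can also be tilted by a relative amount $\sqrt{k/n}$ without detection. This produces a covariance of \emph{any} shape and of size $(k/n)^{3/2}$, and so no information remains once $(k/n)^{3/2}\gg n^{-1/2}$.

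\section{Extensions}\label{sec:ext}

We now give a tractable version of the estimator and then evaluate \eqref{eq:info} in the leading cases.

\subsection{Polynomial-Time Estimator}

Let $\Lambda$ be the identity, and let $\varphi$ be a given function of the controls with $|\varphi|\le C$. Take $w:=\varphi-\E[\varphi]$, so that $A_0=\Sigma^{-1}\Sigma_w\Sigma^{-1}$. Let $\wh w$ be $\varphi$ minus its pilot-sample mean, and let $\wh\Sigma$ and $\wh\Sigma_w$ be the pilot-sample means of $XX^\top$ and $\wh wXX^\top$. We estimate $A_0$ by the linear program
\[
\wh A\in\arg\min_{\|A\|_1\le C}\|\wh\Sigma A\wh\Sigma-\wh\Sigma_w\|_{\max}
\]
and use the matrix $B(\wh w,\wh A)$ from \eqref{eq:oracle} in place of $\wh B$.

\begin{thm}\label{thm:lp}
Suppose that $\ell^3s(\log p)^{5/4}=o(n^{3/4})$. Then $\CI(B(\wh w,\wh A))$ is honest over the distributions in $\cP_n(s,C)$ with $\|A_0\|_1\le C$. Along any such sequence that satisfies Assumption \ref{as:law} and $|\E[wv]|\ge c$, its half-length is
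\[
\frac{z+o_P(1)}{\sqrt n}\,\frac{\sqrt{\E[w^2\omega v]}}{|\E[wv]|}.
\]
\end{thm}

\begin{rem}
The bound on $A_0$ does not require a sparse inverse Gram matrix. Let $X\sim N(0,\Sigma)$, and let $\varphi$ depend on a set $T$ of coordinates of fixed size. Regressing $X$ on $X_T$ and using $\E[w]=0$ gives
\[
\Sigma_w=\Sigma_{\cdot T}\Sigma_{TT}^{-1}\E[wX_TX_T^\top]\Sigma_{TT}^{-1}\Sigma_{T\cdot}.
\]
Thus $A_0$ is supported on $T\times T$ and $\|A_0\|_1\lesssim1$ for every well-conditioned $\Sigma$. We do not know whether $I_2$ can be attained in polynomial time with honesty over all of $\cP_n(s,C)$.\qed
\end{rem}

\subsection{Application to Linear and Binary Treatment Models}

Let $\omega=1$ and $q=1$, so that $I_2$ is the limit of the first line of \eqref{eq:intro}. For the identity link, omitting limits,
\[
I_1=\E[v],\qquad I_2=\E[v]-\frac1{\E[1/v]}.
\]
Root-$n$ inference beyond the barrier is therefore possible if and only if the treatment is asymptotically heteroskedastic. The choice $\varphi=1/v$ in Theorem \ref{thm:lp} yields the half-length $z/\sqrt{nI_2}$. If $v$ takes two equally likely values with ratio $\varrho>1$, crossing the barrier multiplies the length by $(\varrho+1)/(\varrho-1)$, which is $5/3$ for $\varrho=4$.

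For a binary treatment, $v=\pi(1-\pi)$. The logit link has $v=g$, and so $I_2=0$. The alternatives in the proof of Theorem \ref{thm:lower} preserve the support of $D$, so knowing that $D$ is binary does not help. For the probit link, $v/g$ is a nonconstant analytic function of the index $X^\top\gamma_0$. Hence $I_2>0$ whenever the index has a limiting distribution with a density.

The specification of the controls matters as well. Suppose that the link is the identity and that $v$ depends only on an observed stratum. If all controls are interacted with the strata, then the stratum indicators become volatility factors, $I_2=0$, and the barrier returns.

\appendix
\part*{Appendix}
\section{Proofs for Results from Main Text}

Let $r:=\sqrt{\ell k/n}$, $\delta_\theta:=\wh\theta-\theta_0$, and $\delta_\gamma:=\wh\gamma-\gamma_0$. Let $f,e\in\R^N$ have entries $f_i:=X_i^\top\delta_\theta$ and $e_i:=\Lambda(X_i^\top\wh\gamma)-\pi_i$. We say that a sequence of random variables has \emph{bounded moments} if each of its absolute moments is bounded uniformly in $n$. By H\"older's inequality and sub-Gaussianity,
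\begin{equation}\label{eq:holder}
\|\Sigma_\phi\|\lesssim\|\phi\|_P.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:orth}]
Let $e_\gamma:=\Lambda(X^\top\gamma)-\pi$. By \eqref{eq:y}--\eqref{eq:d},
\[
\psi_w(\beta_0,\eta)=(\theta-\theta_0)^\top\big\{\E[wXe_\gamma]-\Sigma A\,\E[Xe_\gamma]\big\}.
\]
By Taylor's theorem, the vector in braces equals $\Sigma(A_0-A)\Sigma_g(\gamma-\gamma_0)+O(\|\gamma-\gamma_0\|_2^2)$ near $\eta_0$. Thus the twice continuously differentiable function $\psi_w(\beta_0,\cdot)$ is $O(\|\eta-\eta_0\|^3)$, which gives the first claim. The derivative in $\beta$ is $-\E[wD\nu]+\E[DX^\top]A_0\E[X\nu]=-\E[wv]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We proceed in three steps. Note that $r=o(n^{-1/6}/\ell)$.

\medskip\noindent\textbf{Step 1 (coverage).} Take any sequence in $\cP_n(s,C)$. Sort the entries of a vector $\delta$ by absolute value and cut them into blocks of size $s$. This writes $\delta$ as a sum of $s$-sparse vectors whose Euclidean norms sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt s$. For $\delta_\theta$ and $\delta_\gamma$, this sum is $O_P(r)$ by Lemma \ref{lem:pilot}. Next, Taylor's theorem at $\wh\gamma$ gives $e=\diag(\wh g_i)\bX\delta_\gamma+e'$ with $|e_i'|\lesssim(X_i^\top\delta_\gamma)^2$. By Markov's inequality conditional on the pilot sample, $\|f\|_2\lesssim_P\sqrt n\,r$ and $\|e'\|_2\lesssim_P\sqrt n\,r^2$. Hence
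\begin{align*}
|f^\top\wh Be|&\le|\delta_\theta^\top\bX^\top\wh B\,\diag(\wh g_i)\bX\delta_\gamma|+K\|f\|_2\|e'\|_2\\
&\overset{(i)}{\lesssim}_P r^2\frac{n^{3/2}}{\ell^3k}+nr^3\overset{(ii)}{\lesssim}\frac{\sqrt n}{\ell^2},
\end{align*}
where (i) follows from the constraints in \eqref{eq:program} and (ii) from the definition of $r$ and the bound on it. Lemma \ref{lem:generic}(1) now gives coverage along the sequence. Since the sequence is arbitrary, the interval is honest.

\medskip\noindent\textbf{Step 2 (a feasible matrix).} For each support of size $s$, take a $1/2$-net of the unit sphere with at most $5^s$ points. The union $\cU$ of these nets satisfies $\log|\cU|\lesssim k$ and $\|M\|_{(s)}\le4\max_{a,b\in\cU}|a^\top Mb|$ for every $M$.

Suppose first that $\|\Sigma_{wg}\|_F^2=o(n)$, and let $B^\circ:=B(w,A_0)$. Since $g\ge c$, we have $\|A_0\|\lesssim1$ and $\|A_0\|_F^2=o(n)$. By Lemma \ref{lem:oracle}(1), $\|B^\circ\|\le K$ with probability approaching one if $K$ is large enough. Moreover,
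\begin{align*}
\|\bX^\top B^\circ\diag(\wh g_i)\bX\|_{(s)}
&\overset{(i)}{\lesssim}_P\sqrt{nk}+n\|\Sigma_{w\wh g}-\Sigma A_0\Sigma_{\wh g}\|\\
&\overset{(ii)}{\lesssim}\sqrt{nk}+n\|\wh g-g\|_P\overset{(iii)}{\lesssim}_P\sqrt{\ell nk},
\end{align*}
where (i) follows from Lemma \ref{lem:oracle}(3) conditional on the pilot sample, (ii) from $\Sigma_{wg}=\Sigma A_0\Sigma_g$ and \eqref{eq:holder}, and (iii) from Lemma \ref{lem:pilot}. The ratio of this bound to the tolerance in \eqref{eq:program} is $\ell^{7/2}k^{3/2}/n\to0$. Thus $B^\circ$ is feasible with probability approaching one.

If instead $\ell^3k=o(\sqrt n)$, let $B^\circ:=B(w,0)$. The same lemma bounds the left-hand side by $O_P(n)$, and so $B^\circ$ is again feasible with probability approaching one.

\medskip\noindent\textbf{Step 3 (length).} Let $T(B):=n^{-1}\sum_iB_{ii}\wh v_i$ and $V(B):=n^{-1}\sum_{i,j}B_{ij}^2\wh\omega_i\wh v_j$. By Lemma \ref{lem:oracle}(2), Assumption \ref{as:var}, and the law of large numbers, $2T(B^\circ)-V(B^\circ)=I+o_P(1)$. Therefore $\wh T:=T(\wh B)$ and $\wh V:=V(\wh B)$ satisfy
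\begin{equation}\label{eq:value}
2\wh T-\wh V\ge I-o_P(1).
\end{equation}
Every row and column of $\wh B$ has Euclidean norm at most $K$. Replacing $(\wh v,\wh\omega)$ by $(v,\omega)$ thus changes $\wh T$ and $\wh V$ by at most a constant times $n^{-1}\sum_i(|\wh v_i-v_i|+|\wh\omega_i-\omega_i|)=o_P(1)$. By Lemma \ref{lem:generic}(2), $\zeta^\top\mathbf D/n=\wh T+o_P(1)$ and $\wh\sigma^2/n=\wh V+o_P(1)$.

Now \eqref{eq:value} implies $\wh T\ge I/2-o_P(1)$. Together with $\wh T^2\ge\wh V(2\wh T-\wh V)$, it also implies $\wh V/\wh T^2\le1/I+o_P(1)$. The half-length $(z\wh\sigma+\sqrt n/\ell)/|\zeta^\top\mathbf D|$ therefore satisfies the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $P$ for $P_n$. In cases (1), (2), and (3), respectively, let
\[
S:=\frac{\eps\nu}{\omega},\qquad S:=\frac{\eps\nu\,(v-gX^\top HX/p)}{\omega v},\qquad S:=0.
\]
Then $S$ has mean zero and bounded moments, and $\E[S^2]\to J$. Fix $h\in\R$, and let $b:=h/\sqrt n$ and $\cL_h:=\prod_{i=1}^n(1+bS(Z_i))$. In Steps 1--3, we construct a mixture $Q_h$ of $n$-fold products of distributions in $\cP_n(s,C)$, all with treatment coefficient $\beta_0+b$, such that
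\begin{equation}\label{eq:tv}
\|Q_h-\cL_hP^n\|_{TV}\to0.
\end{equation}
Here $\cL_hP^n$ is the signed measure with density $\cL_h$, and $\|\cdot\|_{TV}$ is the total variation norm. Step 4 derives the theorem from \eqref{eq:tv}.

\medskip\noindent\textbf{Step 1 (alternatives).} Let $m:=\lfloor\min(s/2,\sqrt n)\rfloor$ in case (2) and $m:=\lfloor\min(s/2,n^{2/3})\rfloor$ in case (3). Then $m\to\infty$ and $m\le p^{1/2-c'}$ for some $c'>0$. Also, $m\log p/\sqrt n\to\infty$ in case (2) and $m\log p/n^{2/3}\to\infty$ in case (3).

Fix $m$ disjoint blocks of $d:=\lfloor p/m\rfloor$ coordinates. A \emph{random sparse direction} is obtained by choosing, independently across blocks, one coordinate uniformly from each block and setting it to $\pm m^{-1/2}$ with a fair sign. All other coordinates are zero. Let $u=(u_1,u_2)$ be a pair of independent random sparse directions, and define
\[
t_1:=u_1^\top X,\quad t_2:=u_2^\top X,\quad t_3:=u_1^\top HX,\quad q_0:=\|X\|_2^2/p,\quad\bar q:=\max(q_0,c),
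\]
with $H:=0$ in case (3). Write $g'$ and $g''$ for $\Lambda''$ and $\Lambda'''$ evaluated at $X^\top\gamma_0$. We choose coefficients $(\theta_u,\gamma_u)$ and a tilt $\tau$ as follows.
\begin{itemize}
\item In case (1), $\theta_u:=\theta_0-b\gamma_0$, $\gamma_u:=\gamma_0$, and $\tau:=0$. Nothing is random, and we set $t_1=t_2=t_3=0$.
\item In case (2), let $a:=\kappa n^{-1/4}$, where $\kappa\to\infty$, $\kappa\le\log n$, and $na^2=o(m\log p)$. Set
\[
\theta_u:=\theta_0+au_1,\qquad\gamma_u:=\gamma_0-\frac baHu_1,\qquad\tau:=-\frac ba\,\frac{\pi}{\bar q}\,t_1.
\]
\item In case (3), let $a:=n^{-1/6}$, so that again $na^2=o(m\log p)$. Set $\theta_u:=\theta_0+au_1$, $\gamma_u:=\gamma_0+au_2$, and $\tau:=a\tau_1+a^2\tau_2$, where
\[
\tau_1:=-\frac{g'}{2g}t_2-\frac{hv}{g\bar q^2}t_1t_2,\qquad\tau_2:=-\frac{h\pi}{\bar q}t_1.
\]
\end{itemize}
In all cases, $\theta_u$ and $\gamma_u$ are $s$-sparse. The required shifts in the conditional means of $D$ and $Y$ are
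\[
\mu:=\Lambda(X^\top\gamma_u)-\pi,\qquad y:=bD+X^\top(\theta_u-\theta_0).
\]

Let $\bar\nu:=\nu1\{|\nu|\le\log n\}$ and $\rho_\nu:=(\bar\nu-\E[\bar\nu\mid X])/\E[\nu\bar\nu\mid X]$. Define $\rho_\eps$ from $\eps$ in the same way, conditioning on $(D,X)$. Each $\rho$ has conditional mean zero, has conditional covariance one with its error, and is $O(\log n)$ uniformly. By sub-Gaussianity and $\min(v,\omega)\ge c$, all absolute moments of $\rho_\nu-\nu/v$ and $\rho_\eps-\eps/\omega$ tend to zero.

Let $\mathcal E:=\{\max(|t_1|,|t_2|,|t_3|,|\pi|)\le\log n\}$. We define a distribution $P_u$ in three stages, with all densities taken relative to the corresponding laws under $P$. First, $X$ has density proportional to $(1+\tau)1_{\mathcal E}$. Second, $D$ given $X$ has density $1+\mu\rho_\nu$. Third, $Y$ given $(D,X)$ has density $1+y\rho_\eps$ if $|D|\le\log n$, and otherwise has its law under $P$ translated by $y$.

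Where they are used, $\tau$, $\mu$, $\mu\rho_\nu$, and $y\rho_\eps$ tend to zero uniformly, as does $y$ on $\mathcal E\cap\{|D|\le\log n\}$. Hence $P_u$ is a probability distribution for large $n$. It satisfies \eqref{eq:y}--\eqref{eq:d} exactly, with coefficients $(\beta_0+b,\theta_u,\gamma_u)$. Its design and error laws arise from those of $P$ by density factors $1+o(1)$, shifts $o(1)$, and the removal of an event of probability $o(1)$. Since $P\in\cP_n(s/2,C/2)$, we have $P_u\in\cP_n(s,C)$ for all $u$ and all large $n$.

Finally, let
\[
F_u:=(1+\tau)(1+\mu\rho_\nu)(1+y\rho_\eps),\qquad L_u:=F_u/(1+\E[\tau]),
\]
so that $\E[L_u]=1$. On $\mathcal E\cap\{|D|\le\log n\}$, the density of $P_u$ is $F_u/\E[(1+\tau)1_{\mathcal E}]$. The complement of this event has probability at most $\exp(-c''\log^2n)$ under both $P$ and $P_u$, for some $c''>0$. Since $\tau$ and $F_u$ have bounded moments, $\|P_u-L_uP\|_{TV}\le n^{-2}$ for all $u$ and large $n$. Therefore
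\begin{equation}\label{eq:signed}
\|P_u^n-(L_uP)^n\|_{TV}\le(1+n^{-2})^n-1\to0.
\end{equation}
In case (1), $L_u=1+b\nu\rho_\eps$ and $\|\nu\rho_\eps-S\|_P\to0$. The second moments and the cross moment of $\prod_iL_u(Z_i)$ and $\cL_h$ then all tend to $e^{h^2J}$, which proves \eqref{eq:tv}. Steps 2 and 3 treat the other two cases.

\medskip\noindent\textbf{Step 2 (expansion).} We claim that
\begin{equation}\label{eq:expansion}
F_u=1+\mathcal A_1(u_2)u_1+\mathcal A_2(u_1)u_2+n^{-1/2}R_u+o(n^{-1/2})
\end{equation}
in $L^2(P)$, uniformly in $u$. Here $\mathcal A_1(u_2)$ and $\mathcal A_2(u_1)$ are linear maps from $\R^p$ to $L^2(P)$ of norm $O(a)$, and $R_u$ is a polynomial in $(t_1,t_2,t_3)$ whose coefficients have bounded moments. We use the fact that $x\mapsto\phi(Z)\,x^\top X$ has norm $O(1)$ whenever $\E[\phi^4]\lesssim1$.

In case (2), $\tau$ and $\mu$ are of order $n^{-1/4}/\kappa$, and $\mu=-(b/a)gt_3+O(b^2t_3^2/a^2)$. The terms $\tau-(b/a)gt_3\rho_\nu+at_1\rho_\eps$ are linear in $u_1$. The terms of order $n^{-1/2}$ give
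\begin{equation}\label{eq:r2}
R_u=h\rho_\eps\Big(D-\frac\pi{\bar q}t_1^2-g\,t_1t_3\rho_\nu\Big).
\end{equation}
The remaining terms are $O(n^{-1/2}\kappa^{-2}+\kappa n^{-3/4})=o(n^{-1/2})$.

In case (3), $y=at_1+a^3hD$ and $\mu=agt_2+a^2g't_2^2/2+a^3g''t_2^3/6+O(a^4t_2^4)$. The coefficient of $a$ in $F_u$ is $\tau_1+gt_2\rho_\nu+t_1\rho_\eps$. The coefficient of $a^2$ is
\[
\tau_2+\big(g't_2^2/2+\tau_1gt_2\big)\rho_\nu+\tau_1t_1\rho_\eps+gt_1t_2\rho_\nu\rho_\eps.
\]
The monomial $t_2^2$ cancels by the choice of $\tau_1$. The two coefficients thus involve only $t_1$, $t_2$, $t_1t_2$, $t_1t_2^2$, and $t_1^2t_2$. Each of these is linear in $u_1$ or in $u_2$, as required. The coefficient of $a^3=n^{-1/2}$ is
\begin{align*}
R_u={}&hD\rho_\eps+\tfrac16g''t_2^3\rho_\nu+\tau_2(gt_2\rho_\nu+t_1\rho_\eps)\\
&+\tfrac12g't_2^2\rho_\nu(\tau_1+t_1\rho_\eps)+\tau_1gt_1t_2\rho_\nu\rho_\eps,
\end{align*}
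and the remainder is $O(a^4)$. This proves \eqref{eq:expansion}. The part of $R_u$ that is even in both $t_1$ and $t_2$ is
\begin{equation}\label{eq:r3}
h\rho_\eps\Big(D-\frac\pi{\bar q}t_1^2-\frac v{\bar q^2}t_1^2t_2^2\rho_\nu\Big).
\end{equation}

\medskip\noindent\textbf{Step 3 (mixture).} Let $\bar R$ be the Gaussian average of $R_u$ defined in Lemma \ref{lem:gauss}. By \eqref{eq:r2} and \eqref{eq:r3}, it equals
\[
h\rho_\eps\Big(D-\pi\frac{q_0}{\bar q}-g\frac{X^\top HX}p\rho_\nu\Big)\quad\text{and}\quad h\rho_\eps\Big(D-\pi\frac{q_0}{\bar q}-v\frac{q_0^2}{\bar q^2}\rho_\nu\Big)
\]
in cases (2) and (3), respectively. The ratio $q_0/\bar q$ lies in $[0,1]$ and equals one with probability approaching one. Hence $\|\bar R-hS\|_P\to0$ in both cases.

To handle the normalization, note that $\E[\tau]$ is a sum of terms $u_j^\top x$ and $u_1^\top Mu_2$ with $\|x\|_2=o(1)$ and $\|M\|=o(1)$. Their second moments over $u$ are at most $\|x\|_2^2/(md)$ and $\|M\|_F^2/(md)^2$, and both are $o(1/p)$. Thus $\cG:=\{u:|\E[\tau]|\le p^{-1/2}\}$ has probability approaching one. On $\cG$, we have $\|L_u-F_u\|_P\lesssim p^{-1/2}=o(n^{-1/2})$, and so \eqref{eq:expansion} holds for $L_u$ as well.

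Absorb the remainder of this expansion into $R_u$ for $u\in\cG$, and leave $R_u$ unchanged otherwise. By Lemma \ref{lem:gauss}, the hypotheses of Lemma \ref{lem:mixture} then hold with $\lambda\asymp na^2$. Let $Q_h$ be the average of $P_u^n$ over $u$ conditional on $\cG$. Lemma \ref{lem:mixture} and \eqref{eq:signed} give \eqref{eq:tv}.

\medskip\noindent\textbf{Step 4 (length).} Let $\CI$ be honest, and suppose that the event $\mathcal S$ that its length is at most $2L/\sqrt n$ has $P^n$-probability approaching one. Since $\cL_h$ is bounded in $L^2(P^n)$, \eqref{eq:tv} gives $Q_h(\mathcal S)\to1$.

Fix $L'>L$ and an integer $M$, and let $h_j:=2L'j$ for $j=0,\dots,M$. The events $\mathcal S\cap\{\beta_0+h_j/\sqrt n\in\CI\}$ are disjoint, and by honesty the $j$th has $Q_{h_j}$-probability at least $1-\alpha-o(1)$. By Lyapunov's theorem and a Taylor expansion, $(\cL_{h_j})_j$ converges in distribution under $P^n$ to $(e^{h_jW-h_j^2J/2})_j$, where $W\sim N(0,J)$. Hence
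\begin{align*}
(M+1)(1-\alpha)&\overset{(i)}{\le}\lim_n\E\big[\max_j|\cL_{h_j}|\big]\overset{(ii)}{=}\E\big[\max_je^{h_jW-h_j^2J/2}\big]\\
&\overset{(iii)}{=}1+M\big(2\Phi(L'\sqrt J)-1\big),
\end{align*}
where (i) follows from \eqref{eq:tv} and disjointness, (ii) from uniform integrability, and (iii) from integrating the maximum of $M+1$ unit-variance normal densities whose means are $2L'\sqrt J$ apart. Dividing by $M$ and letting $M\to\infty$ gives $L'\sqrt J\ge z$. This proves $L^*(P)\ge z/\sqrt J$.

If $J=0$, then $\cL_h\to1$ in $L^2(P^n)$, and so $\|Q_h-P^n\|_{TV}\to0$. An honest interval then contains both $\beta_0$ and $\beta_0+L/\sqrt n$ with $P^n$-probability at least $1-2\alpha-o(1)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The interval in the definition of $L^*(P)$ may depend on $P$. To bound $L^*(P)$ from above, we may therefore take $(\wh v,\wh\omega)=(v,\omega)$, so that Assumption \ref{as:var} holds. Part (1) follows from Theorem \ref{thm:upper} with $w=1/\omega$ and $\ell^3k=o(\sqrt n)$, together with Theorem \ref{thm:lower}(1). Part (3) is Theorem \ref{thm:lower}(3).

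For part (2), let $\lambda$ attain the minimum in \eqref{eq:info}. It is bounded by Assumptions \ref{as:law} and \ref{as:factor}. Theorem \ref{thm:lower}(2) with $H=\sum_j\lambda_jH_j$ gives $L^*(P)\ge z/\sqrt{I_2}$.

For the converse, suppose that $I_2>0$ and let $w:=(v-g\lambda^\top q)/(\omega v)$, which is bounded. The first-order condition for $\lambda$ is $\E[wgq]=0$. It implies $\E[wv]=\E[w^2\omega v]\to I_2$. It also implies that, for any matrix $M$ and any $\lambda'\in\R^R$,
\[
|\mathrm{tr}(M\Sigma_{wg})|=|\E[wg(X^\top MX-\lambda'^\top q)]|\lesssim\|X^\top MX-\lambda'^\top q\|_P.
\]
Assumption \ref{as:factor}(1) thus gives $\|\Sigma_{wg}\|_F^2=o(n)$, and Theorem \ref{thm:upper} applies with $I=I_2$. The same applications of Theorem \ref{thm:upper} prove the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Let $\epsilon_n:=\sqrt{\log p/n_0}$. The difference $\wh w-w$ is a constant of order $O_P(n_0^{-1/2})$. By Bernstein's inequality, $\|\wh\Sigma-\Sigma\|_{\max}+\|\wh\Sigma_w-\Sigma_w\|_{\max}\lesssim_P\epsilon_n$. Hence $\|\wh\Sigma A\wh\Sigma-\Sigma A\Sigma\|_{\max}\lesssim_P\epsilon_n$ uniformly over $\|A\|_1\le C$. Since $A_0$ is feasible, $\Delta:=\wh A-A_0$ satisfies $\|\Sigma\Delta\Sigma\|_{\max}\lesssim_P\epsilon_n$, and so
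\[
\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F^2\le\|\Delta\|_1\|\Sigma\Delta\Sigma\|_{\max}\lesssim_P\epsilon_n.
\]
It follows that $\|\Sigma_{\wh w}-\Sigma\wh A\Sigma\|\lesssim_P\epsilon_n^{1/2}$.

Let $B:=B(\wh w,\wh A)$ and note that $\|\wh A\|_F\le C$. Apply Lemma \ref{lem:oracle} conditional on the pilot sample, with $\cU$ consisting of the two normalized vectors $\delta_\theta$ and $\delta_\gamma$. This gives $\|B\|\lesssim_P1$ and
\[
|f^\top Be|\lesssim_Pr^2(\sqrt n+n\epsilon_n^{1/2})\lesssim\ell^{5/4}k(\log p/n)^{1/4}=o(\sqrt n/\ell).
\]
Coverage follows from Lemma \ref{lem:generic}(1). Lemmas \ref{lem:generic}(2) and \ref{lem:oracle}(2) give $\zeta^\top\mathbf D/n=\E[wv]+o_P(1)$ and $\wh\sigma^2/n=\E[w^2\omega v]+o_P(1)$, which yields the length.
\end{proof}

\section{Auxiliary Lemmas}

The lemmas below hold along any sequence of distributions in $\cP_n(s,C)$. The first is standard \citep{NRWY12}, and we include a proof under our conditions.

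\begin{lem}\label{lem:pilot}
If $r\to0$, then $|\tilde\beta-\beta_0|+\|\delta_\theta\|_2+\|\delta_\gamma\|_2\lesssim_Pr$ and $\|\delta_\theta\|_1+\|\delta_\gamma\|_1\lesssim_P\sqrt s\,r$.
\end{lem}

\begin{proof}
Let $\E_0$ be the pilot-sample mean, $\lambda$ the penalty level, $T$ the support of $\gamma_0$, and $\delta:=\delta_\gamma$. By Bernstein's inequality, $\|\E_0[\nu X]\|_\infty\le\lambda/2$ with probability approaching one. On this event, the optimality conditions give
\[
0\le\E_0[(\Lambda(X^\top\wh\gamma)-\pi)X^\top\delta]\le\tfrac32\lambda\|\delta_T\|_1-\tfrac12\lambda\|\delta_{T^c}\|_1,
\]
and so $\|\delta\|_1\le4\sqrt s\|\delta\|_2$. Suppose that $\delta\ne0$ and let $x:=\delta/\|\delta\|_2$. For any constant $M$, the middle expression is at least
\[
\min_{|t|\le2M}\Lambda'(t)\cdot\min(\|\delta\|_2^2,\|\delta\|_2)\cdot\E_0\big[\min((X^\top x)^2,M^2)1\{|X^\top\gamma_0|\le M\}\big].
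\]
For large $M$, the population version of the last factor is at least $1/(2C)$ for all unit $x$. By symmetrization and contraction, the sample version differs from it by $O_P(r)$, uniformly over unit $x$ with $\|x\|_1\le4\sqrt s$. Thus $\min(\|\delta\|_2,1)\lesssim_P\lambda\sqrt s\lesssim r$.

The same argument, with the identity link and without the indicator, applies to the regression of $Y$ on $(D,X)$. Indeed, $(D,X)$ is sub-Gaussian, and $\E[(aD+X^\top x)^2]=a^2\E[\nu^2]+\E[(a\pi+X^\top x)^2]\gtrsim a^2+\|x\|_2^2$.
\end{proof}

\begin{lem}\label{lem:generic}
Let $r\lesssim n^{-1/8}$, and let $B$ be a function of the pilot sample and $\bX$ with $\|B\|\lesssim_P1$.
\begin{enumerate}
\item[(1)] If $f^\top Be=o_P(\sqrt n/\ell)$, then $\liminf_nP(\beta_0\in\CI(B))\ge1-\alpha$.
\item[(2)] Under Assumption \ref{as:law}, $\zeta^\top\mathbf D=\sum_iB_{ii}v_i+o_P(n)$ and $\wh\sigma^2=\sum_{i,j}B_{ij}^2\omega_iv_j+o_P(n)$.
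\end{enumerate}
\end{lem}

\begin{proof}
Here $\eps$, $\nu$, and $\pi$ denote stacked vectors. We have $\zeta=B\nu-Be$ and $\|e\|_2+\|f\|_2\lesssim_P\sqrt n\,r\lesssim n^{3/8}$. Given the pilot sample and $\bX$, the $\nu_i$ are independent, centered, and sub-Gaussian. Hence $\|\zeta\|_2\lesssim_P\sqrt n$, $|f^\top B\nu|\lesssim_Pn^{3/8}$, and
\[
\|\zeta\|_4\le\|\zeta\|_3\le\|B\nu\|_3+\|Be\|_2\lesssim_Pn^{1/3}+n^{3/8}.
\]
Now condition on $\mathbf D$ as well. Then $\zeta$ is fixed, and the $\eps_i$ are independent and centered. Let $\sigma^2:=\sum_i\zeta_i^2\E[\eps_i^2\mid D_i,X_i]$. We have
\begin{equation}\label{eq:se}
|\wh\sigma-\sigma|\overset{(i)}{\le}\|\zeta\|_2\max_i|\wh\eps_i-\eps_i|+\Big|\sum_i\zeta_i^2\eps_i^2-\sigma^2\Big|^{1/2}\overset{(ii)}{\lesssim}_Pn^{3/8}\sqrt{\log n},
\end{equation}
where (i) follows from the triangle inequality. For (ii), Lemma \ref{lem:pilot} and sub-Gaussianity bound the maximum by $O_P(r\sqrt{\log n})$, and Chebyshev's inequality bounds the last term by $O_P(\|\zeta\|_4)$.

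Choose a smooth function $\chi$ with $1\{|x|\le z\sigma\}\le\chi(x)\le1\{|x|\le z\sigma+\sqrt n/(2\ell)\}$ and $|\chi'''|\lesssim\ell^3n^{-3/2}$. Replace the $\eps_i$ one at a time by normal variables with the same conditional variances. By Taylor's theorem, this changes the conditional mean of $\chi(\zeta^\top\eps)$ by $O(\ell^3n^{-3/2}\|\zeta\|_3^3)=o_P(1)$. Hence $|\zeta^\top\eps|\le z\sigma+\sqrt n/(2\ell)$ with probability at least $1-\alpha-o(1)$. The first claim follows from this bound, \eqref{eq:se}, and the identity
\[
\zeta^\top(\mathbf Y-\mathbf D\beta_0-\bX\wh\theta)=\zeta^\top\eps-f^\top B\nu+f^\top Be.
\]

For the second claim, we have $\zeta^\top\mathbf D=\nu^\top B\nu+\pi^\top B\nu-\mathbf D^\top Be=\nu^\top B\nu+o_P(n)$ and $\sigma^2=\nu^\top B^\top\diag(\omega_i)B\nu+o_P(n)$. Given the pilot sample and $\bX$, a quadratic form $\nu^\top M\nu$ has mean $\sum_iM_{ii}v_i$ and variance $O(\|M\|_F^2)=O(n\|M\|^2)$. Chebyshev's inequality and \eqref{eq:se} complete the proof.
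\end{proof}

\begin{lem}\label{lem:oracle}
Let $w$ and $\phi$ be uniformly bounded non-random functions. Let $A$ be non-random with $\|A\|\lesssim1$ and $\|A\|_F^2\lesssim n$, and let $B:=B(w,A)$.
\begin{enumerate}
\item[(1)] $\|B\|$ is bounded by a constant with probability at least $1-2^{-n}$.
\item[(2)] $\E[\sum_{i\ne j}B_{ij}^2]\lesssim\|A\|_F^2$.
\item[(3)] For any non-random finite set $\cU$ of unit vectors with $\kappa:=\log(2|\cU|)\lesssim n$,
\[
\E\Big[\max_{a,b\in\cU}\big|a^\top\{\bX^\top B\,\diag(\phi_i)\bX-N(\Sigma_{w\phi}-\Sigma A\Sigma_\phi)\}b\big|\Big]\lesssim\sqrt{n\kappa}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $T\subset[N]$, let $\bX_T$ be $\bX$ with the rows outside $T$ set to zero. Let $S_\phi(T):=\sum_{i\in T}\phi_iX_iX_i^\top$ and $\Xi_\phi(T):=S_\phi(T)-\E[S_\phi(T)]$. We begin with two bounds.

First, for any non-random matrix $\Gamma$,
\begin{equation}\label{eq:op}
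(\E[\|\bX_T\Gamma\|^n])^{1/n}\lesssim\|\Gamma\|_F+\sqrt n\|\Gamma\|.
\end{equation}
Indeed, the mean of $\bX_T$ contributes $O(\sqrt n\|\Gamma\|)$. For a unit vector $x$, the vector $\xi:=(\bX_T-\E[\bX_T])^\top x$ satisfies $\E[e^{a^\top\xi}]\le e^{\varsigma^2\|a\|_2^2/2}$ for all $a$, with $\varsigma\lesssim1$. For such vectors, \citet[Theorem 2.1]{HKZ12} implies that $\|\Gamma^\top\xi\|_2\le\varsigma(\|\Gamma\|_F+\sqrt{2t}\|\Gamma\|)$ with probability at least $1-e^{-t}$. A union bound over a $1/2$-net with $5^N$ points and integration of the tail give \eqref{eq:op}.

Second, let $\mathcal V$ and $\mathcal V'$ be non-random finite sets of vectors with log-cardinalities $O(\kappa)$. Bernstein's inequality for sub-exponential variables and a union bound give
\begin{equation}\label{eq:bern}
\E\Big[\max_{a\in\mathcal V,b\in\mathcal V'}|a^\top\Xi_\phi(T)b|\Big]\lesssim\sqrt{n\kappa}\,\max_{a\in\mathcal V}\|a\|_2\max_{b\in\mathcal V'}\|b\|_2.
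\end{equation}

Now let $\E_T$ denote the average over all subsets $T\subset[N]$. The off-diagonal part of $\bX A\bX^\top$ equals $4\E_T[\bX_TA\bX_{T^c}^\top]$. Apply \eqref{eq:op} conditional on $\bX_{T^c}$ with $\Gamma=A\bX_{T^c}^\top$, which satisfies $\|\Gamma\|_F\le\sqrt n\|\Gamma\|$. Then apply it to $\bX_{T^c}A^\top$. This shows that $\|\bX_TA\bX_{T^c}^\top\|$ has $L^n$ norm $O(n)$. The first claim follows by Minkowski's and Markov's inequalities. The second claim follows from $\E[(X^\top A\tilde X)^2]=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2$.

For the third claim, the matrix in braces equals
\[
\Xi_{w\phi}([N])-\frac4{N-1}\E_T\big[\Xi_1(T)AS_\phi(T^c)+|T|\,\Sigma A\,\Xi_\phi(T^c)\big].
\]
By \eqref{eq:bern}, the first and last terms contribute $O(\sqrt{n\kappa})$. For the middle term, apply \eqref{eq:bern} conditional on $\bX_{T^c}$ with $\mathcal V'=\{AS_\phi(T^c)b:b\in\cU\}$, and note that
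\[
\E\big[\max_{b\in\cU}\|AS_\phi(T^c)b\|_2\big]\overset{(i)}{\lesssim}\big(\E[\|\bX_{T^c}A^\top\|^2]\big)^{1/2}\big(\E[\max_{b\in\cU}\|\bX b\|_2^2]\big)^{1/2}\overset{(ii)}{\lesssim}n,
\]
where (i) follows from the Cauchy--Schwarz inequality and (ii) from \eqref{eq:op} and \eqref{eq:bern}. The middle term thus also contributes $O(\sqrt{n\kappa})$.
\end{proof}

In the last two lemmas, $u=(u_1,u_2)$ and $\tilde u=(\tilde u_1,\tilde u_2)$ consist of four independent random sparse directions, with $m\to\infty$ and $m\le p^{1/2-c'}$, and $\E_u$ is the expectation over them. The function $S$ has mean zero and satisfies $\|S\|_P^2\to J$, and $h$ is fixed. The first of these lemmas uses the observation of \citet{DF84} that random projections of high-dimensional data are nearly Gaussian.

\begin{lem}\label{lem:gauss}
Let $H$ be diagonal with $\|H\|\lesssim1$. Let $R_u$ be a polynomial of fixed degree in $(t_1,t_2,t_3)=(u_1^\top X,u_2^\top X,u_1^\top HX)$ whose coefficients are functions of $Z$ with bounded moments. Let $\bar R(Z)$ be its expectation when $(t_1,t_2,t_3)$ is replaced by a centered normal vector with $t_2$ independent of $(t_1,t_3)$ and
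\[
\mathrm{var}(t_1)=\mathrm{var}(t_2)=\frac{\|X\|_2^2}p,\quad\mathrm{cov}(t_1,t_3)=\frac{X^\top HX}p,\quad\mathrm{var}(t_3)=\frac{X^\top H^2X}p.
\]
If $\|\bar R-hS\|_P\to0$, then $\langle R_u,R_{\tilde u}\rangle\to h^2J$ and $\langle R_u,S\rangle\to hJ$ in probability.
\end{lem}

\begin{proof}
Let $\Gamma_u:=R_u-\bar R$ and $\mathcal K(Z,\tilde Z):=\E_u[\Gamma_u(Z)\Gamma_u(\tilde Z)]$, where $\tilde Z$ is an independent copy of $Z$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\E_u[\langle\Gamma_u,\Gamma_{\tilde u}\rangle^2]=\E[\mathcal K^2],\qquad\E_u[\langle\Gamma_u,\phi\rangle^2]\le\|\phi\|_P^2(\E[\mathcal K^2])^{1/2}
\]
for any $\phi\in L^2(P)$. It therefore suffices to show that $\E[\mathcal K^2]\to0$.

Fix $(Z,\tilde Z)$ and consider the joint cumulants, over $u$, of the three forms evaluated at $X$ and the three evaluated at $\tilde X$. The forms are centered sums over $m$ independent blocks. Cumulants of order $j\ge3$ are thus at most a constant times $m^{1-j/2}p^{-1}\sum_{l=1}^p(|X_l|^j+|\tilde X_l|^j)$, where $l$ indexes coordinates. The covariance between a form at $X$ and a form at $\tilde X$ is $X^\top H'\tilde X/(md)$ for a bounded diagonal matrix $H'$. By sub-Gaussianity of $X$ given $\tilde X$, it is $O(p^{-1/2})$ in every $L^j$ norm. The covariances among forms at the same point differ from the displayed ones by $O(m/p)$ in every $L^j$ norm, since fewer than $m$ coordinates lie outside the blocks.

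Hence, in every $L^j$ norm, all cumulants differ by $o(1)$ from those of two independent copies of the normal vector, one at $X$ and one at $\tilde X$. Now $\mathcal K$ is a polynomial in these cumulants with coefficients that have bounded moments, and it is zero at the normal values by the definition of $\bar R$. H\"older's inequality gives $\E[\mathcal K^2]\to0$.
\end{proof}

\begin{lem}\label{lem:mixture}
Let $\Delta_u=\mathcal A_1(u_2)u_1+\mathcal A_2(u_1)u_2+n^{-1/2}R_u\in L^2(P)$. Suppose that:
\begin{enumerate}
\item[(1)] the linear maps satisfy $n\|\mathcal A_j\|^2\le\lambda$, where $\lambda=o(m\log p)$ and $\lambda=o(n)$;
\item[(2)] $\sup_u\|R_u\|_P\lesssim1$, and $\langle R_u,R_{\tilde u}\rangle\to h^2J$ and $\langle R_u,S\rangle\to hJ$ in probability;
\item[(3)] $\E[\Delta_u]=0$ for all $u$ in a set $\cG$ of probability approaching one.
\end{enumerate}
Then, in $L^2(P^n)$,
\[
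\E_u\Big[1_{\cG}(u)\prod_{i=1}^n(1+\Delta_u(Z_i))\Big]-\prod_{i=1}^n\Big(1+\frac{hS(Z_i)}{\sqrt n}\Big)\to0.
\]
\end{lem}

\begin{proof}
Let $M_j:=\E_u[u_1^{\otimes j}]$ and $\chi(x):=\E_u[e^{xu_1^\top\tilde u_1}]=\sum_{j\ge0}x^j\|M_j\|_2^2/j!$. By independence across blocks, for any fixed $K'>0$,
\[
\chi(K'\lambda)=\Big(1+\frac{\cosh(K'\lambda/m)-1}d\Big)^m\le\exp\big(2m^2p^{-1+o(1)}\big)\to1.
\]
For a matrix $G$ with $\|G\|\le K'\lambda$ and a vector $x$ with $\|x\|_2\le K'\sqrt\lambda$, it follows that
\begin{align*}
\E_u[e^{u_1^\top G\tilde u_1}]&=\sum_{j\ge0}\frac{M_j^\top G^{\otimes j}M_j}{j!}\overset{(i)}{\le}\chi(K'\lambda)\to1,\\
\E_u[e^{u_1^\top x}]&=\sum_{j\ge0}\frac{M_j^\top x^{\otimes j}}{j!}\overset{(ii)}{\le}1+e^{K'^2/2}(\chi(\lambda)-1)^{1/2}\to1,
\end{align*}
where (i) follows from $\|G^{\otimes j}\|=\|G\|^j$ and (ii) from the Cauchy--Schwarz inequality.

Now $n\langle\Delta_u,\Delta_{\tilde u}\rangle$ equals $\langle R_u,R_{\tilde u}\rangle$ plus eight terms. Conditional on the directions that enter it nonlinearly, each of these terms $T$ has one of the two forms just considered. Hence $\E_u[e^{tT}]\le1+o(1)$ for every fixed real $t$. Taking $t=\pm1$ gives $\E_u[\cosh T]\to1$, and so $T\to0$ in probability. Taking large $t$ and using H\"older's inequality shows that $\exp(n\langle\Delta_u,\Delta_{\tilde u}\rangle)$ is uniformly integrable.

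Since $\sup_u\|\Delta_u\|_P\to0$, we have $0\le(1+\langle\Delta_u,\Delta_{\tilde u}\rangle)^n\le\exp(n\langle\Delta_u,\Delta_{\tilde u}\rangle)$ for large $n$. Therefore
\[
\E_u\big[1_\cG(u)1_\cG(\tilde u)(1+\langle\Delta_u,\Delta_{\tilde u}\rangle)^n\big]\to e^{h^2J}.
\]
The same argument gives $\E_u[1_\cG(u)(1+h\langle\Delta_u,S\rangle/\sqrt n)^n]\to e^{h^2J}$, and clearly $(1+h^2\|S\|_P^2/n)^n\to e^{h^2J}$. These three quantities are the second moment of the first term in the lemma, the cross moment, and the second moment of the second term. The squared $L^2(P^n)$ distance thus tends to zero.
\end{proof}

\end{document}
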